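\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Hil}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\Large\bf The Critical Angle of the $m$D-SPM for\\ Nonsymmetric Positive Definite Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv:0906.1798] the prescribed index pairs of the 2D-DSPM were replaced by the indices of the $m$ largest residual components. The resulting method, the $m$D-SPM, converges for symmetric positive definite matrices. We ask how much nonsymmetry the two methods tolerate. Let an $n\times n$ matrix have positive definite symmetric part $H$ and numerical range in the sector $|\im z|\le\sigma\re z$. For the 2D-DSPM with gap different from $n/2$, the critical value of $\sigma$ for guaranteed convergence is $\tan(\pi/2n)$. For the $m$D-SPM with $m=1$ and unit diagonal it is of order $1/\log n$, with no assumption on the condition number. For $2\le m\le n/2$ it is of order $1/(\sqrt\kappa\log(n/m))$ when the eigenvalues of all $m\times m$ principal submatrices of $H$ lie within a factor $\kappa\le n/m$ of each other. With no bound on $\kappa$, for $2\le m\le n/3$ and large $n$, it is doubly exponentially small in $n$, even for unit diagonal. The reason for this collapse is that two greedily chosen indices suffice to run a counter program.

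\section{Introduction}

We study the system
\[
Ax=b,
\]
where $A\in\R^{n\times n}$ is positive definite but not necessarily symmetric. This means that $H=(A+A^T)/2$ is symmetric positive definite (SPD). A projection step on an index set $J$ changes the components of $x$ in $J$ so that the residual vanishes on $J$. The Gauss--Seidel method takes single indices in cyclic order. Following Ujevi\'c \cite{Uj}, Jing and Huang \cite{JH} used the pairs $\{i,i-g\}$ with a fixed gap $g$; this is the 2D-DSPM. Salkuyeh's $m$D-SPM \cite{Sa} takes the $m$ indices at which the current residual is largest in absolute value. For $m=1$ it is the Gauss--Southwell method. In \cite{Sa} it is proved to converge for SPD matrices, and the experiments favour it over the 2D-DSPM, increasingly so as $m$ grows.

The third group of test problems in \cite{Sa} comes from convection--diffusion operators. The matrices are treated there as SPD, although the usual differencing of first-order terms is not symmetric. This suggests a question: how much nonsymmetry can these methods bear, and do the greedy choice and a larger $m$ help in this respect too?

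Let $\sigma(A)$ be the least $\sigma$ with
\[
|\im x^*Ax|\le\sigma\,\re x^*Ax\qquad(x\in\mathbb C^n).
\]
Thus $\sigma(A)=\|H^{-1/2}(A-H)H^{-1/2}\|_2$, and $\arctan\sigma(A)$ is the half-angle of the numerical range. The \emph{critical value} of a method on a class of matrices is the supremum of those $\sigma$ for which it converges on every matrix of the class with $\sigma(A)\le\sigma$, for every initial guess and every way of breaking ties. Let $\mu_m$ and $L_m$ be the smallest and largest eigenvalues occurring among the $m\times m$ principal submatrices of $H$, and put $\kappa_m=L_m/\mu_m$. We find the following critical values.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Matrices & Critical value\\ \hline
2D-DSPM, $g\ne n/2$ & all & $\tan(\pi/2n)$\\
$m$D-SPM, $m=1$ & unit diagonal & $\Theta(1/\log n)$\\
$m$D-SPM, $2\le m\le n/2$ & $\kappa_m\le\kappa$, with $1\le\kappa\le n/m$ & $\Theta\big(1/(\sqrt\kappa\log\frac nm)\big)$\\
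$m$D-SPM, $2\le m\le n/3$ & unit diagonal, $n$ large & $\exp(-\exp\Theta(n))$\\ \hline
\end{tabular}
\end{center}

\noindent So in the worst case one greedy index is much safer than a cyclic sweep, and two greedy indices are far less safe than either.

Greedy subspace corrections for symmetric problems were analysed by Griebel and Oswald \cite{GO}. The closest nonsymmetric results known to us are those of Frommer and Szyld \cite{FS}, who treat $m=1$ under generalized diagonal dominance. Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} show that a greedy Galerkin method with tensor products can fail for arbitrarily small skew parts. A direct perturbation of the energy argument in \cite{Sa} requires $\sigma(A)$ to be at most of order $(m\lambda_{\min}(H)/(nL_m))^{1/2}$. Our convergence theorem removes $\lambda_{\min}(H)$ from this condition and replaces $\sqrt{n/m}$ by a logarithm.

We write $\|x\|$ for the Euclidean norm, $\|x\|_H^2=x^*Hx$, and $\|x\|_{(m)}$ for the Euclidean norm of the $m$ largest components of $x$ in absolute value. The matrix $\Omega$ is the rotation of $\R^2$ by $\pi/2$, so that $\sigma(I+s\Omega)=|s|$. The inequality defining $\sigma$ is preserved by sums, direct sums, inverses and congruences $M\mapsto\Psi^TM\Psi$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

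Section 2 recalls the methods and settles the cyclic case. Section 3 proves convergence of the $m$D-SPM, and Section 4 gives examples showing that the condition is sharp. Section 5 shows that for $m\ge2$ the method can be programmed, and Section 6 bounds how far this can go. Section 7 concludes.

\section{A short account of the cyclic and greedy methods}

Let $d_t$ be the error after $t$ projection steps, $r_t=Ad_t$ the residual, and $z_t=d_{t-1}-d_t$ the correction. The step on $J_t$ is defined by
\begin{equation}\label{step}
r_t=r_{t-1}-Az_t,\qquad \operatorname{supp}z_t\subset J_t,\qquad (r_t)_{J_t}=0 .
\end{equation}
This recurrence also makes sense for singular $A$ if the submatrices $A_{J_tJ_t}$ are nonsingular. For prescribed index sets, replacing $A$ by $DAD$ with $D$ positive diagonal replaces $r_t$ by $Dr_t$.

Write $\sigma=\sigma(A)$. We have $|x^TAy|\le\sqrt{1+\sigma^2}\,\|x\|_H\|y\|_H$. Since $\|z_t\|_H^2=z_t^TAd_{t-1}$, it follows that
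\begin{equation}\label{onestep}
\|z_t\|_H\le\sqrt{1+\sigma^2}\,\|d_{t-1}\|_H .
\end{equation}
In the $m$D-SPM, $\|r_{t-1}\|_{(m)}=\|(Az_t)_{J_t}\|$. With $\lambda=\lambda_{\min}(H)$ this gives
\begin{equation}\label{greedy}
\|r_{t-1}\|_{(m)}^2\le(1+\sigma^2)L_m\|z_t\|_H^2,\qquad
\lambda\|d_t\|_H^2\le\|r_t\|^2\le\frac nm\|r_t\|_{(m)}^2 .
\end{equation}

The cyclic methods run through the sets
\[
J_t=\{t,\,t-g,\dots,t-(m-1)g\}\pmod n,\qquad t=1,\dots,n .
\]
The case $m=1$ is Gauss--Seidel and $m=2$ is the 2D-DSPM. The Fourier argument below is related to Asplund's description of cyclically monotone matrices by sectors \cite{As}.

\begin{theorem}\label{T1}
If $n/\gcd(n,g)>m$, the critical value of the cyclic method is $\tan(\pi/2n)$. This holds both for all positive definite matrices and for those with unit diagonal.
\end{theorem}

\begin{proof}
Let $\sigma(A)<\tan(\pi/2n)$. Suppose that $d_n=\zeta d_0$ with $d_0\in\mathbb C^n$ and $|\zeta|\ge1$. Let $\omega_1,\dots,\omega_n$ be the $n$th roots of $\zeta$, and write $d_t=\sum_k\omega_k^tv_k$ for $0\le t\le n$. By (\ref{step}),
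\[
0=\sum_{t=1}^n|\zeta|^{-2t/n}(d_t-d_{t-1})^*Ad_t=n\sum_k\overline{(1-\omega_k^{-1})}\;v_k^*Av_k .
\]
The points $\omega_k^{-1}$ form a regular $n$-gon whose circumcircle does not have $1$ in its interior. By the inscribed angle theorem, any two vertices different from $1$ are seen from $1$ at an angle of at most $\pi-\pi/n$. So the nonzero numbers $1-\omega_k^{-1}$, which have positive real part, lie in a sector of that opening. All terms of the sum therefore lie in a sector of opening less than $\pi$, and each must vanish. Hence $v_k=0$ unless $\omega_k=1$, and $d_t$ is constant. Then $Ad_0=0$, so $d_0=0$. Thus a sweep has spectral radius less than $1$.

Now let $s>\tan(\pi/2n)$. Choose $\nu_1,\dots,\nu_n\in\R^{m+1}$ with $\nu_t$ close to $(\cos\frac{\pi t}n,\sin\frac{\pi t}n,0,\dots,0)$ and any $m+1$ of them independent. Indices are taken modulo $n$. Let $\psi_i\neq0$ be orthogonal to $\nu_i,\nu_{i+g},\dots,\nu_{i+(m-1)g}$. Then $\psi_i^T\nu_{i+mg}\ne0$. The vectors $\psi_i$, $i\in J_t$, are orthogonal to $\nu_t$. They are independent, because their products with $\nu_{t+g},\dots,\nu_{t+mg}$ form a nonsingular triangular array.

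Put $\Psi=[\psi_1,\dots,\psi_n]$, $B=(I+s\Omega)\oplus I_{m-1}$ and $A=\Psi^TB^{-1}\Psi$. Step $t$ maps the residual $\Psi^T\nu_{t-1}$ to $\Psi^T(\nu_{t-1}-B^{-1}\Psi z_t)$. The vector in parentheses is orthogonal to $\psi_i$ for $i\in J_t$, so it equals $c_t\nu_t$. Multiplying by $\nu_t^TB$ gives $c_t=\nu_t^TB\nu_{t-1}/\nu_t^TB\nu_t$. Hence $|c_t|$ is close to $\cos\frac\pi n+s\sin\frac\pi n>1$, and a sweep has spectral radius greater than $1$. This remains true after adding a small $\eta I$, $\eta>0$, and scaling to unit diagonal. The resulting matrix has $\sigma\le s$.
\end{proof}

\section{Convergence of the $m$D-SPM}

When $A$ is not symmetric, $\|d_t\|_H$ need not decrease at each step, so we estimate the whole trajectory at once. As in Jones's proof for projection pursuit \cite{Jo}, we use that the greedy rule bounds the pairing of a correction with the residual at any other time. We combine these pairings into a Hilbert transform in time.

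For a sequence $(y_t)_{t\in\mathbb Z}$ put $\hat y(\theta)=\sum_t y_te^{it\theta}$. Let $\Hil$ multiply $\hat y$ by $i\sgn\theta$ on $(-\pi,\pi)$. Its convolution kernel is $(1-(-1)^k)/(\pi k)$ for $k\neq 0$ and $0$ for $k=0$.

\begin{lemma}\label{L1}
For square summable sequences in $\R^n$,
\[
\Big(\sum_t\|(\Hil y)_t\|_{(m)}^2\Big)^{1/2}\le O\Big(\log\frac{en}m\Big)\Big(\sum_t\|y_t\|_{(m)}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use two classical results, both in \cite[Chapter 5]{Gr}. First, for $p\ge4$ the Hilbert transform has norm $O(p)$ on $L^p(\R)$, and hence on $L^p(\R;\ell_p^n)$. Second, by the Benedek--Calder\'on--Panzone theorem, if it has norm $B$ on $L^p(\R;X)$ for a Banach space $X$ and some $p\ge4$, then it has norm $O(1+B)$ on $L^2(\R;X)$. So its norm on $L^2(\R;\ell_p^n)$ is $O(p)$.

Applying it to step functions and averaging over unit intervals gives a discrete convolution with kernel $1/(\pi k)+O(k^{-2})$. Modulating a kernel by $(-1)^k$ does not change its norm. Hence $\Hil$ has norm $O(p)$ on $\ell^2(\mathbb Z;\ell_p^n)$.

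Split $y_t=y_t'+y_t''$, where $y'_t$ keeps the $m$ largest components. Then $\|y'_t\|=\|y_t\|_{(m)}$ and $\|y''_t\|_p\le n^{1/p}m^{-1/2}\|y_t\|_{(m)}$. Also
\[
\|(\Hil y)_t\|_{(m)}\le\|(\Hil y')_t\|+m^{1/2-1/p}\|(\Hil y'')_t\|_p .
\]
We obtain the constant $1+O(p)(n/m)^{1/p}$. Take $p=4+\log(n/m)$.
\end{proof}

\begin{theorem}\label{T2}
There is an absolute constant $c>0$ such that, if
\[
\sigma(A)\le\frac{c}{\sqrt{\kappa_m}\,\log(en/m)},
\]
then the $m$D-SPM satisfies
\[
\|d_t\|_H^2\le C\Big(1+\frac{m\lambda_{\min}(H)}{4nL_m}\Big)^{-t}\|d_0\|_H^2 ,
\]
where $C$ depends only on $A$ and $m$.
\end{theorem}

\begin{proof}
We may assume $\sigma\le1/2$. Let $\rho_1^2=1+m\lambda/(4nL_m)$. Take $\rho\in[1/4,\rho_1]$ and suppose for now that $U=\sum_{t\ge0}\rho^{2t}\|d_t\|_H^2$ is finite. Set $u_t=\rho^td_t$ for $t\ge0$ and $u_t=0$ for $t<0$. Set
\[
y_t=Au_t,\qquad w_t=\rho u_{t-1}-u_t,\qquad Q=\sum_{t\ge1}\|w_t\|_H^2 .
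\]
Thus $w_0=-d_0$ and $w_t=\rho^tz_t$ for $t\ge1$. By (\ref{greedy}),
\begin{equation}\label{yQ}
\sum_t\|y_t\|_{(m)}^2\le\frac{5L_m}{4\rho^2}\,Q,\qquad U\le\frac{5nL_m}{4\rho^2m\lambda}\,Q .
\end{equation}

Let $G=\hat u^*A\hat u$, so that $|\im G|\le\sigma\re G$ and $\hat w=(\rho e^{i\theta}-1)\hat u$. With integrals taken against $d\theta/2\pi$ on $(-\pi,\pi)$, put
\[
P=\int(1-\rho\cos\theta)\re G,\quad P'=\int|1-\rho\cos\theta|\re G,\quad D=\rho\int|\sin\theta|\re G .
\]
Parseval's identity for $w$ gives $2P=Q+\|d_0\|_H^2-(\rho^2-1)U$. If $\rho\le1$, then $P'=P\ge Q/2$. If $\rho>1$, then $(\rho^2-1)U\le5Q/16$ by (\ref{yQ}), and $P'\le P+2(\rho-1)U$. In both cases
\[
P\ge Q/3,\qquad P'\le2P .
\]

By (\ref{step}), $\sum_tw_t^Ty_t=-\|d_0\|_H^2$. In Fourier form this reads
\[
P=\|d_0\|_H^2+\rho\int\sin\theta\,\im G\le\|d_0\|_H^2+\sigma D .
\]
Similarly,
\[
Y:=\sum_tw_t^T(\Hil y)_t=D+\int\sgn\theta\,(1-\rho\cos\theta)\im G ,
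\]
so $D\le|Y|+2\sigma P$. Since $2\sigma^2\le1/2$, we obtain
\begin{equation}\label{key}
Q/6\le P/2\le\|d_0\|_H^2+\sigma|Y| .
\end{equation}

For $t\ge1$ the vector $w_t$ has at most $m$ nonzero components. Hence
\[
|w_t^T(\Hil y)_t|\le\mu_m^{-1/2}\|w_t\|_H\|(\Hil y)_t\|_{(m)} .
\]
The term $t=0$ is at most $\|d_0\|(\sum_t\|y_t\|^2)^{1/2}$. By Lemma \ref{L1} and (\ref{yQ}),
\[
|Y|\le O\big(\sqrt{\kappa_m}\log(en/m)\big)\,Q+C_1\|d_0\|_H\sqrt Q ,
\]
where $C_1$ depends only on $A$ and $m$. For small $c$, the first term contributes at most $Q/12$ to the right side of (\ref{key}). Together with (\ref{yQ}) this gives
\begin{equation}\label{apriori}
U\le C\|d_0\|_H^2 ,
\end{equation}
with $C>1$ independent of $\rho$ and of the trajectory.

It remains to show that $U$ is finite at $\rho_1$. It is finite at $\rho=1/4$, because (\ref{onestep}) gives $\|d_t\|_H\le3\|d_{t-1}\|_H$. Suppose it is finite at $\rho$, and let $U_s=\sum_{t\ge s}\|u_t\|_H^2$. Applying (\ref{apriori}) to the trajectory that starts at $d_s$ gives $U_s\le C(U_s-U_{s+1})$. So $U_s\le(1-1/C)^sU$, and the sum is still finite when $\rho$ is multiplied by the fixed factor $(1-1/C)^{-1/4}$. Finitely many such increases reach $\rho_1$, where (\ref{apriori}) gives the claim.
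\end{proof}

The asymptotic rate has the form obtained in \cite[Theorem 3]{Sa} for SPD matrices, up to an absolute factor. The condition for convergence involves only the $m\times m$ submatrices. For $m=1$ and unit diagonal we have $\kappa_1=1$, so the conditioning of $A$ plays no part in it.

\section{Examples of divergence}

The following examples show that both factors in Theorem \ref{T2} are needed. The first uses a periodic form of the Hilbert matrix, which is also the source of the logarithm in the analysis of SOR \cite{Os}.

\begin{theorem}\label{T3}
Let $n\ge2m$ and $N=\lfloor n/m\rfloor$. In each of the following cases there is an $n\times n$ matrix with the stated properties on which the $m$D-SPM diverges, without ties, for some initial guess.

{\rm(a)} $m\ge1$, $H=I$ and $\sigma(A)<\pi/\log N$.

{\rm(b)} $m\ge2$, $1\le\kappa\le n/m$, $H$ has condition number at most $\kappa$, and $\sigma(A)=O(1/(\sqrt\kappa\log N))$.
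\end{theorem}

\begin{proof}
We work in $\R^N\otimes\R^m$; any remaining coordinates get an identity block and zero residual. Extend the unit vectors of $\R^N$ by $e_{t+N}=-e_t$, and let $Ze_t=e_{t+1}$. Let $\theta$ run over the odd multiples of $\pi/N$ in $(-\pi,\pi]$. For a function $F$ with $F(-\theta)=\overline{F(\theta)}$ put
\[
b_k=\frac1N\sum_\theta F(\theta)e^{ik\theta},\qquad B=\sum_{k=0}^{N-1}b_kZ^k .
\]
Then $b_{k+N}=-b_k$, and $B$ is a real normal matrix with eigenvalues $F(\theta)$. For $\gamma>1$,
\begin{equation}\label{wave}
-\sum_{l\le t}\gamma^lBe_l=\gamma^t\sum_{j=0}^{N-1}\beta_je_{t+j},\qquad
\beta_j=-\frac1N\sum_\theta\frac{F(\theta)e^{ij\theta}}{1-e^{i\theta}/\gamma}.
\end{equation}
The $\beta_j$ are continuous at $\gamma=1$, where
\begin{equation}\label{beta}
\beta_j=-\frac12\sum_{k=j}^{j+N-1}b_k=-\frac1{2N}\sum_\theta F(\theta)e^{ij\theta}\Big(1+i\cot\frac\theta2\Big).
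\end{equation}
We shall give corrections $z_t$, $t\in\mathbb Z$, supported on the $t$th block modulo $N$, and put $d_t=-\sum_{l\le t}z_l$. This is a trajectory of the $m$D-SPM if $Ad_t$ vanishes on block $t$ and has its $m$ largest components on block $t+1$.

(a) Take $F(\theta)=1+is(\sgn\theta-\theta/\pi)$. Then $B$ has symmetric part $I$, $\sigma(B)\le s$, and
\[
b_0=1,\qquad b_k=-\frac{s}{N\sin(\pi k/N)}\quad(0<k<N).
\]
At $\gamma=1$ we have $\beta_0=0$ when $s$ equals
\[
s_0=\Big(\sum_{k=1}^{N-1}\frac1{N\sin(\pi k/N)}\Big)^{-1}<\frac\pi{\log N}.
\]
For this $s$ and $j\geq1$ we get $\beta_j=\sum_{k<j}b_k$, so $\beta_1>\beta_2>\dots>\beta_{N-1}>0$. Since $\beta_0$ is a nonconstant affine function of $s$, for $\gamma$ slightly greater than $1$ we can solve $\beta_0=0$ with $s$ near $s_0$. The strict inequalities persist. Now take $A=B\otimes I_m$ and $z_t=\gamma^te_t\otimes(1,\dots,1)^T$. By (\ref{wave}) this gives a divergent trajectory.

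(b) If $\kappa$ or $N$ is bounded, use (a). Otherwise let $1\le\Gamma\le\sqrt N$, let $\chi$ be the indicator of $|\theta|\le1/\Gamma$, and take
\[
F(\theta)=1+\Gamma(1+is\sgn\theta)\chi(\theta).
\]
For large $N$ we have $1\le b_0\le2$. At $\gamma=1$,
\[
\beta_0=-\frac{b_0}2+s\Gamma T,\qquad T=\frac1{2N}\sum_\theta\chi(\theta)\Big|\cot\frac\theta2\Big|=\Theta(\log N).
\]
So $\beta_0=1$ for some $s=O(1/(\Gamma\log N))$.

For this $s$ we have $\beta_j=O(\Gamma)$ for all $j$. Indeed, in (\ref{beta}) the terms without the cotangent sum to $-b_j/2=O(1)$. The imaginary part of $F$ times the cotangent contributes at most $s\Gamma T\le2$. What remains is
\[
\frac1{2N}\sum_\theta(1+\Gamma\chi(\theta))\sin j\theta\,\cot\frac\theta2 .
\]
This is $O(\Gamma)$, because $\cot(\theta/2)-2/\theta$ is bounded and the partial sums of $\sum_{l\ \rm odd}\sin(lx)/l$ are uniformly bounded. As in (a), pass to $\gamma>1$ while keeping $\beta_0=1$. Choose $\Lambda=O(\Gamma)$ with $\Lambda\ge5\max_j|\beta_j|$.

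Let $p=m^{-1/2}(1,\dots,1)^T$, and let $q\perp p$ be a unit vector with $\|q\|_\infty\le2m^{-1/2}$. Define
\[
\begin{gathered}
E=\Lambda I\otimes p^T-Z\otimes q^T,\\
A=B\otimes qq^T+E^TE+\Lambda^2I\otimes(I-pp^T-qq^T).
\end{gathered}
\]
Then $\sigma(A)\le s$. On $\xi\otimes q+\omega\otimes p$ the quadratic form of $A$ is $\xi^TB\xi+\|\Lambda\omega-Z\xi\|^2$. It follows that the spectrum of $H$ lies between $1/3$ and $O(\Gamma^2)$.

Take $z_t=e_t\otimes(\gamma^tq+\gamma^{t-1}\Lambda^{-1}p)$. A telescoping sum gives $Ed_t=\gamma^te_{t+1}$. Since $\beta_0=1$,
\[
Ad_t=\gamma^t\Big(\Lambda e_{t+1}\otimes p+\sum_{j=1}^{N-1}\beta_je_{t+j}\otimes q\Big).
\]
This vanishes on block $t$. In units of $\gamma^t\Lambda/\sqrt m$, its components have modulus at least $3/5$ on block $t+1$ and at most $2/5$ elsewhere. Finally take $\Gamma$ to be a small constant times $\sqrt\kappa$.
\end{proof}

Since $\kappa_m$ is at most the condition number of $H$, Theorems \ref{T2} and \ref{T3} give the second and third rows of the table. In (b), the large residual along $p$ decides which block is chosen but costs little energy. This separation is impossible with a single index.

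\section{An algorithm executed by the $m$D-SPM}

We now use that separation to make the method follow a program. By a \emph{system} we mean a positive definite matrix $M$ and finitely many equations $f^Tw=\tau$ with $f\ne0$, which may be inconsistent. To \emph{apply} an equation is to replace $w$ by
\[
w-\alpha Mf,\qquad \alpha=\frac{f^Tw-\tau}{f^TMf}.
\]
A \emph{cycle} is a finite sequence of equations whose composite affine map has a linear part of spectral radius less than $1$. It has a unique periodic orbit $w_0,\dots,w_T=w_0$. Its \emph{gain} is
\begin{equation}\label{gain}
G=\sum_{t=1}^Tw_t^TM^{-1}(w_{t-1}-w_t)=\sum_{t=1}^T\tau_t\alpha_t .
\end{equation}

\begin{theorem}\label{T4}
Suppose that a system of $R\ge2$ equations has a cycle with positive gain. Let $m\ge2$ and $n\ge2R+2m+28$. Then there is a positive definite $n\times n$ matrix $A$ with unit diagonal and $\sigma(A)\le\sigma(M)$ on which the $m$D-SPM diverges, without ties, for all initial errors in a nonempty open cone.
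\end{theorem}

The bound on $n$ does not depend on the length of the cycle. We store the cycle in one integer and decode it with two counters, in the manner of Minsky \cite{Mi}.

\medskip
\begin{proof}
\emph{Step 1: the program.} Number the equations $0,\dots,R-1$ so that the cycle is $a_1,\dots,a_T$ with $a_T\ne0$. Let $K=\sum_ta_tR^{t-1}$. Adjoin variables $x,y,s,p$, and adjoin to $M$ the block $\nu\operatorname{diag}(1,1,\delta-\delta^2,1)$, where $\nu>0$ and $0<\delta<1$. In the following algorithm, ``go to $\ell$'' means applying the equation $p=\ell$.

\medskip
\noindent\underline{{\bf Algorithm 1:} decoding a cycle}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Apply $x=K$. Go to 2.
\item Apply $y=0$. Go to 3.
\item Apply $s=0$. Go to 4 if $x-Ry>R-\frac12$, otherwise to 5.
\item Apply $\delta y+s=1$. Go to 3.
\item Apply the equation whose number is nearest to $x-Ry$. Go to 1 if $y<\frac12$, otherwise to 6.
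\item Apply $s=0$. Go to 7 if $x-y>\frac12$, otherwise to 2.
\item Apply $\delta x+s=-1$. Go to 6.
\end{enumerate}

Line 4 replaces $y$ by $y+1-\delta y$, and line 7 replaces $x$ by $x-1-\delta x$. With $\delta=0$ in these two formulas, the program repeatedly divides by $R$, applies $a_1,\dots,a_T$, and returns to line 1. This run is finite and all its decisions are strict. So the same decisions are made for small $\delta>0$, which we now fix.

The final values of $x,y,s,p$ do not depend on their initial values, so the run is a cycle of the enlarged system. Its orbit does not depend on $\nu$, and the new variables contribute $O(1/\nu)$ to the gain. Fix $\nu$ so large that the gain is positive. From now on $w$ and $M$ refer to the enlarged system.

The program has $R+6$ possible instructions ``apply'', which we call actions of sign $+1$, and $10$ possible jumps, which we call actions of sign $-1$. The signs alternate along the run. For an action $a$, write $\varsigma_a$ for its sign and $\phi_a(w)=f_a^Tw-\tau_a$ for its equation.

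Give each action on line $\ell$ an affine score $S_a(w)$, equal to $\Lambda_0(2\ell p-\ell^2)$ plus a local term. The local term is $2j(x-Ry)-j^2$ for equation number $j$ on line 5. For the two jumps of a test it is plus or minus the difference of the two sides of the test. Otherwise it is zero. Since $2\ell p-\ell^2=p^2-(p-\ell)^2$, for large $\Lambda_0$ the action to be taken always has the strictly highest score among the actions of its sign.

\emph{Step 2: the selection.} Adjoin variables $c,v_1,\dots,v_{m-2}$, and put $W=(w,c,v)$ and $M_\mu=M\oplus\mu I_{m-1}$. Consider the affine functions
\[
h_a=\varsigma_a(\Lambda+\Gamma S_a(w))-c,\qquad h_a+\phi_a(w),\qquad \pm2\Lambda-v_j ,
\]
for all actions $a$ and all $j$. There are $2(R+16)+2(m-2)\le n$ of them. Add copies of $-c$ to obtain exactly $n$ functions, and write them as the vector $r(W)=\Psi^TW+\beta$.

The block of an action $a$ consists of $h_a$, $h_a+\phi_a$ and the $m-2$ functions $2\varsigma_a\Lambda-v_j$. Their gradients are independent. For $A_0=\Psi^TM_\mu\Psi$, the step (\ref{step}) on this block takes $r(W)$ to $r(W-M_\mu\Psi z)$. Here $w$ changes by
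\[
-M\big(\alpha f_a+\mu^{-1}\Delta c\;\varsigma_a\Gamma\nabla S_a\big),
\]
and the unknowns $\alpha,\Delta c,\Delta v_j$ are determined by the vanishing of the block. These linear equations are continuous in $\mu^{-1}$, and at $\mu^{-1}=0$ they are triangular and nonsingular. The limiting step applies the equation of $a$ to $w$, and then sets $c=\varsigma_a(\Lambda+\Gamma S_a(w))$ and $v_j=2\varsigma_a\Lambda$.

Consider the periodic orbit of the limiting steps, just after an action $b$. For actions $a$ of the opposite sign,
\[
|h_a|=2\Lambda+\Gamma(S_a+S_b)
\]
when $\Lambda$ is large, and $|2\varsigma_a\Lambda-v_j|=4\Lambda$. Every other function, apart from the companions $h_a+\phi_a$, has modulus at most $\Lambda$ plus a quantity independent of $\Lambda$. First choose $\Gamma$ so that $\Gamma$ times the least winning margin of the scores exceeds twice every $|\phi_a|$ on the orbit. Then choose $\Lambda$ large. The $m$ largest components of $r(W)$ are now, strictly, those in the block of the next action.

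For large finite $\mu$, the same sequence of blocks still has a linear part of spectral radius less than $1$. Its periodic orbit $W_t$ is close to the limiting one, so the selections remain strict. Moreover
\[
G_\mu=\sum_tW_t^TM_\mu^{-1}(W_{t-1}-W_t)
\]
tends to the gain from Step 1, and so is positive. Every diagonal entry of $A_0$ is $\mu$ plus a constant. Hence for large $\mu$ the selections are unchanged if each $r_i$ is divided by $(A_0)_{ii}^{1/2}$. Fix such a $\mu$.

\emph{Step 3: turning the gain into growth.} Let $A_\varepsilon=A_0+\varepsilon\beta\beta^T$ with $\varepsilon\geq0$. On residuals $\Psi^TW+\xi\beta$, a step acts by
\[
(\xi,W)\longmapsto(\xi-\varepsilon\beta^Tz,\;W-M_\mu\Psi z).
\]
Let $T_\varepsilon$ be the product of these linear maps over one period, with the blocks prescribed. The matrix $T_0$ has the simple eigenvalue $1$, with right eigenvector $(1,W_0)$ and left eigenvector $(1,0)$. Its other eigenvalues lie in the open unit disc. On the orbit at $\varepsilon=0$ we have $z_t^Tr(W_t)=0$, which gives
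\[
-\beta^Tz_t=W_t^T\Psi z_t=W_t^TM_\mu^{-1}(W_{t-1}-W_t).
\]
So the eigenvalue $1$ moves to $\zeta=1+\varepsilon G_\mu+O(\varepsilon^2)>1$.

On the space of all residuals, the period map preserves the subspace $\{\Psi^TW+\xi\beta\}$ and acts there as a quotient of $T_\varepsilon$. It is the identity modulo this subspace, which contains the range of $A_\varepsilon$. Hence, for small $\varepsilon>0$, $\zeta$ is a simple and strictly dominant eigenvalue. Its eigenvector is close to $r(W_0)\neq0$ and makes the prescribed selections strictly. These properties persist if we add a small $\eta I$, $\eta>0$, and scale to unit diagonal. The resulting matrix $A$ is positive definite and has $\sigma(A)\le\sigma(M)$.

A sufficiently narrow open cone about the dominant eigenvector, in an adapted norm, is invariant under the period map. In this cone the $m$D-SPM chooses the prescribed blocks, and the dominant component is multiplied by $\zeta>1$ in every period.
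\end{proof}

It remains to find a system with few equations, a very small $\sigma(M)$ and a cycle of positive gain. We replace one projection by a long product of others, a device also used in the divergence examples of Paszkiewicz and of Kopeck\'a and M\"uller \cite{KM}.

\begin{lemma}\label{L2}
Suppose that a system has a cycle with positive gain. Write some of the equations in the cycle as $f^Tw=\tau''+\lambda\tau'$, each with its own $f,\tau',\tau''$ and $\lambda\neq0$. Adjoin one variable $u$, and replace each of these equations by the pair
\[
u=\tau',\qquad f^Tw-\lambda u=\tau'' .
\]
For large $\nu$, the new system with matrix $M\oplus\nu$ has a cycle with positive gain.
\end{lemma}

\begin{proof}
In place of an old step, apply $u=\tau'$, and then apply the second and the first equation in turn $L$ times. Each repetition moves $w$ along $Mf$ and multiplies $f^Tw-\tau''-\lambda\tau'$ by $\nu\lambda^2/(f^TMf+\nu\lambda^2)<1$. As $L\to\infty$, the effect on $w$ tends to the old step. At the end $u=\tau'$, and the initial value of $u$ has no influence. So for large $L$ we have a cycle, and the $w$-part of its orbit between these groups of steps tends to the old orbit.

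Within one group, let $\alpha'$ and $\alpha''$ be the sums of the multipliers of the first and second equations. Then $\alpha''$ tends to the old multiplier, and the net change of $u$ is $\Delta u=\nu(\lambda\alpha''-\alpha')$. The group contributes
\[
\tau'\alpha'+\tau''\alpha''=(\tau''+\lambda\tau')\alpha''-\tau'\Delta u/\nu
\]
to (\ref{gain}). Here $\Delta u$ is a difference of two of the numbers $\tau'$. Choose first $\nu$ and then $L$ large.
\end{proof}

\begin{theorem}\label{T5}
Let $m\ge2$, $k\ge0$ and $n\ge2m+4k+38$. There is a positive definite $n\times n$ matrix with unit diagonal and
\[
\sigma(A)\le2^{\,1-2^k}
\]
on which the $m$D-SPM diverges for a nonempty open set of initial guesses.
\end{theorem}

\begin{proof}
Let $q=2^{2^k}$, $s=2/q$ and $M=I+s\Omega$. Take unit vectors $f_1,f_2,f_3\in\R^2$ with sum zero and $f_{j+1}^T\Omega f_j=-\sqrt3/2$, indices modulo $3$. Put $P_1=0$, $P_{j+1}=P_j+Mf_j$ and $c_j=f_j^TP_j$. Then $c_1+c_2+c_3=-(3+\sqrt3s)/2$.

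For $j=1,2,3$ in turn, apply
\begin{equation}\label{tri}
f_j^Tw=c_j+\frac1q+\frac iq,\qquad i=0,\dots,q-1 .
\end{equation}
Starting at $0$, the orbit goes around the triangle $P_1P_2P_3$, and every multiplier is $-1/q$. The linear part is the product of the three projections $I-Mf_jf_j^T=(\Omega f_j)(\Omega Mf_j)^T$. Its eigenvalues are $0$ and $((\sqrt3s-1)/2)^3$, so this is a cycle. Its gain is
\[
-\sum_{j=1}^3\Big(c_j+\frac{q+1}{2q}\Big)=\frac{\sqrt3\,s}2-\frac3{2q}>0 .
\]

Lemma \ref{L2} replaces (\ref{tri}) by three fixed equations and one family $u=i$, $0\le i<q$. Now suppose we have a family $u=i$, $0\le i<l^2$. Write $i=i_2+li_1$ with $0\le i_1,i_2<l$. Lemma \ref{L2} replaces this family by the two families $u'=i_1$ and $u-lu'=i_2$. A second application replaces these by
\[
u'-u''=0,\qquad u-lu'-u''=0,\qquad u''=i\quad(0\le i<l).
\]
So two more fixed equations reduce the size of the family to its square root. After $k$ rounds there are $R=3+2k+2$ equations, and $\sigma(M)$ is unchanged. Apply Theorem \ref{T4}.
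\end{proof}

For example, the $m$D-SPM with $m=2$ diverges on a $66\times66$ matrix with unit diagonal and $\sigma(A)\le2^{-63}$. By Theorem \ref{T1}, Gauss--Seidel and the 2D-DSPM converge on the same matrix. For large $k$ and $n=2m+4k+38$ with $m$ fixed, so does Gauss--Southwell, by Theorem \ref{T2}.

\section{Convergence without a condition on the submatrices}

We finally show that the double exponential in Theorem \ref{T5} cannot be improved. The idea of building, by Whitney extension, a function whose gradient is tangent to given subspaces is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM}. We adapt it to oblique projections, and limit the number of extensions by random sampling as in \cite{HW}.

We use Wells's theorem \cite[Theorem 3.4]{ALM} with zero function values. Let $G$ be a vector field on any subset of $\R^n$ such that, for all $x,y$ in that set,
\begin{equation}\label{wells}
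\tfrac12(G(x)+G(y))^T(y-x)+\frac K4\|x-y\|^2-\frac1{4K}\|G(x)-G(y)\|^2\ge0 .
\end{equation}
Then some differentiable function on $\R^n$ with $K$-Lipschitz gradient has value $0$ and gradient $G$ on the set.

\begin{theorem}\label{T6}
There is an absolute constant $C$ such that the $m$D-SPM converges linearly, for every $m$, on every positive definite $n\times n$ matrix with $\sigma(A)\le\exp(-C\,17^n)$.
\end{theorem}

\begin{proof}
The case $\sigma=0$ is in \cite{Sa}. Change variables so that $H=I$. Then $\|A^{-1}\|\le1$ and $\|A^{-1}-I\|\le\sigma\le1$. Each index set becomes a subspace $\mathcal K$, and a step on it ends in $F_{\mathcal K}=\{x:Ax\perp\mathcal K\}$. For a function $\Phi$ put
\[
v(x)=A^{-1}\nabla\Phi(x)-x,\qquad \lambda=\sigma+\Lip(\nabla\Phi-\mathrm{id}),
\]
so that $v$ is $\lambda$-Lipschitz. Call a pair $(x,F)$, with $x$ in the subspace $F$, \emph{good} if $v(x)\in F$.

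Suppose that $\Phi(0)=0$, $\nabla\Phi(0)=0$, $\lambda\le1/2$, and all pairs $(x,F_{\mathcal K})$ are good. Then $\frac14\|x\|^2\le\Phi(x)\le\frac34\|x\|^2$. At each step $\nabla\Phi(d_t)\in AF_{\mathcal K}$ is orthogonal to $z_t$. Strong convexity gives $\Phi(d_{t-1})-\Phi(d_t)\ge\frac14\|z_t\|^2$, and (\ref{greedy}) gives linear convergence. We construct such a $\Phi$ by successive corrections of $\frac12\|x\|^2$, for which $\lambda=\sigma$.

\emph{Step 1: enlarging the family.} Start with the at most $2^n$ subspaces $F_{\mathcal K}$, which include $\{0\}$. For $r=n,\dots,1$ in turn, do the following for each member $F'$ of dimension $r$ and each member $F$ of dimension at least $r$. Choose an orthonormal basis $f_1,\dots,f_r$ of $F'$ that diagonalizes the quadratic form $\dist(\cdot,F)^2$, and add the subspaces $F'\cap f_j^\perp$. One stage turns $N$ members into at most $2nN^2$. So the final number $N$ satisfies $\log N=O(n2^n)$.

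Suppose that $(x',F')$ is good, that all pairs on members of dimension less than $\dim F'$ are good, and that $\dim F\ge\dim F'$. Comparing $x'$ with its projection on $F'\cap f_j^\perp$ gives $|f_j^Tv(x')|\le\lambda|f_j^Tx'|$. Therefore
\begin{equation}\label{compat}
\dist(v(x'),F)\le\lambda\dist(x',F).
\end{equation}

\emph{Step 2: one correction.} Fix $r\ge1$. Let $\mathcal P$ be a set of good pairs of dimension at most $r$ that contains all pairs of smaller dimension. Let $E$ be the set of their points. Let $\mathcal Q$ be a set of pairs of dimension $r$ such that
\begin{equation}\label{sep}
\|x-x'\|\ge\dist(x,E)\quad\mbox{for }(x,F),(x',F')\in\mathcal Q,\ F\ne F'.
\end{equation}
We claim that all pairs in $\mathcal P\cup\mathcal Q$ can be made good while $\lambda$ grows by a factor of at most $21$.

For $(x,F)\in\mathcal Q$ let $G(x)$ be the vector orthogonal to $F$ with $v(x)+A^{-1}G(x)\in F$. Since $g^TA^{-1}g\ge\frac12\|g\|^2$ for all $g$, this vector exists, is unique, and is linear in $v(x)$. It satisfies $\|G(x)\|\le2\dist(v(x),F)$, and it is $2\lambda$-Lipschitz on each $F$. For $x'\in E$, (\ref{compat}) gives $\dist(v(x),F)\le2\lambda\|x-x'\|$. Hence
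\[
\|G(x)\|\le4\lambda\dist(x,E).
\]
Put $G=0$ on $E$. By (\ref{sep}), $G$ is well defined and $8\lambda$-Lipschitz. Also $|G(x)^T(y-x)|\le4\lambda\|x-y\|^2$, the left side being zero when $x$ and $y$ come from the same $F$ in $\mathcal Q$. So (\ref{wells}) holds with $K=20\lambda$. Adding the extension to $\Phi$ proves the claim. It does not change $\Phi$ or $\nabla\Phi$ at $0\in E$.

\emph{Step 3: counting the corrections.} We treat $r=1,\dots,n$ in turn. An open ball with centre $x$ and radius $\rho$ meets $F$ exactly when $\operatorname{tr}(P_{F^\perp}xx^T)<\rho^2$, where $P_{F^\perp}$ is the orthogonal projector. This is a half-space condition on $P_{F^\perp}$. By the Sauer--Shelah lemma, balls meet at most $(N+1)^{n^2+1}$ different sets of members.

Keep each member of a family independently with probability $1/2$. With probability at least $1/2$, at most half are kept. By a union bound, for a suitable integer $s=O(n^2\log N)$, with probability greater than $1/2$ every ball meeting more than $s$ members meets a kept one. Repeating this gives families
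\[
\emptyset=\mathcal G_0\subset\dots\subset\mathcal G_T,\qquad T=O(\log N),
\]
where $\mathcal G_T$ contains all members of dimension $r$, and a ball that misses $\mathcal G_i$ meets at most $s$ members of $\mathcal G_{i+1}$.

Next choose $L=O(s^2\log N)$ subfamilies $\mathcal S_1,\dots,\mathcal S_L$ of $\mathcal G_T$ with the following property. For every set of at most $s$ members and every $F$ in it, some $\mathcal S_l$ contains $F$ and no other member of the set. Such subfamilies exist: a random one of density $1/s$ succeeds in a given case with probability at least $1/(es)$, and there are at most $N^s$ cases.

Suppose that all pairs on $\mathcal G_i$ and on the members of dimension less than $r$ are good. Let $\delta(x)$ be the distance from $x$ to the union of these subspaces. Let $\mathcal Q_l$ consist of the pairs $(x,F)$ with $F\in\mathcal G_{i+1}\cap\mathcal S_l$ for which the open ball of radius $\delta(x)$ about $x$ meets no other member of $\mathcal G_{i+1}\cap\mathcal S_l$. Each $\mathcal Q_l$ satisfies (\ref{sep}), and together they contain all pairs on $\mathcal G_{i+1}$. So $L$ corrections take us from $\mathcal G_i$ to $\mathcal G_{i+1}$.

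The total number of corrections is at most $nTL=O(n^5\log^4N)=O(17^n)$. Thus the final $\lambda$ is at most $21^{O(17^n)}\sigma$, which is at most $1/2$ for large $C$.
\end{proof}

Theorems \ref{T5} and \ref{T6} give the last row of the table.

\section{Conclusion}

For nonsymmetric positive definite matrices, the worst-case behaviour of the greedy rule changes sharply between one index and two. With one index and unit diagonal, the critical value is of order $1/\log n$, compared with $\tan(\pi/2n)$ for the cyclic methods. With two or more indices it is governed by the conditioning of the small subproblems. If this is unrestricted and $m\le n/3$, the critical value is doubly exponentially small.

These are worst-case statements in exact arithmetic, and we make no claim about the particular test matrices of \cite{Sa}. By Theorem \ref{T2}, the matrices of Theorem \ref{T5} must be extremely ill conditioned, whereas those of Theorem \ref{T3} are not. We have not determined the constants, the dependence on $\kappa$ for $\kappa>n/m$, or the unrestricted critical value when $m$ is close to or above $n/2$.

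\end{document}
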